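# Minimax Conformal Coverage Error under Simultaneous Covariate and Conditional Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecast intervals must keep their stated level while both the distribution of the predictors and the conditional distribution of the forecast errors change. We determine how accurately this can be done. Observations are independent, covariates lie in $[0,1]^d$, and the conditional score distribution is continuous and Lipschitz in the covariates. In total variation, the covariate distribution moves by at most $\delta$ per period and the conditional distribution by at most $\Delta$, with $\delta,\Delta$ known and $\Delta$ small. We consider possibly randomized procedures whose covariate-conditional coverage error is smaller than that of a coin flip by a fixed margin. Up to constants, the smallest worst-case long-run error in coverage given the past is

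$$
\min\Big\{\Delta^{1/3}+\delta^{1/3}\Delta^{1/(3d+3)}+\delta^{1/2},\ \ \Delta^{1/(d+3)}\Big\}.
$$

The costs of the two shifts therefore do not add: covariate drift alone costs nothing, yet it can raise the cost of conditional drift by a polynomial factor. Knowing all density ratios removes exactly the second term. A two-stage procedure attains the first entry of the minimum, and plain localization attains the second.

## 1. Introduction

A published prediction interval is useful only if its stated level holds under current conditions. Conformal prediction (Vovk et al., 2005) secures that level for exchangeable data. In sequential forecasting, exchangeability fails in two ways. The predictors move into new regions, and the behavior of the forecast error at given predictors changes. These changes can proceed at very different speeds.

Oancea (2026) proposes dynamic regime-aware conformal prediction (DRACP) for such simultaneous shifts. It multiplies temporal, density-ratio, kernel and regime weights and adjusts the significance level online. Its coverage bound is a sum of separate terms, among which conditional drift is singled out as irreducible. No lower bound is given. The paper's simulations also show no gain in interval score from combining the mechanisms. This leaves open what simultaneous shifts must cost, and how much a calibration method can recover.

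This paper answers both questions in a model with one speed for each shift. We prove matching lower and upper bounds on the long-run error of coverage given the past. The model assumes independent observations and a Lipschitz conditional score distribution, as does the coverage bound for DRACP. We require procedures to be more informative than a coin flip, since a coin flip has exact marginal coverage.

For $d\ge3$ the minimax rate has four phases. Slow covariate drift is harmless. Fast covariate drift makes marginal coverage as hard as covariate-conditional coverage. Two intermediate phases connect these extremes. One of them is caused entirely by ignorance of the density ratio, while the other persists when the ratio is known.

Section 2 reviews earlier work. Section 3 gives the model and the procedure, Section 4 states the results, and Section 5 discusses them. All proofs are in Appendix A.

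## 2. Related work

### 2.1. Calibration under drift

Barber et al. (2023) bound the coverage loss of fixed calibration weights by total variation distances. Han et al. (2024) select a rolling window adaptively and obtain, up to logarithms, a training-conditional error of the order of the cube root of the drift speed. The closest work is Liang et al. (2026), who prove minimax bounds, up to logarithms, for the cumulative training-conditional error. We use a long-run average of their criterion.

These results measure the total drift of the scores or of the data. In our model that drift can be of order $\delta+\Delta$, so they give the rate $(\delta+\Delta)^{1/3}$. Cube-root rates, and lower bounds built from independent signs on successive blocks, are familiar from Barve and Long (1997) and Besbes et al. (2015).

### 2.2. Reweighting and localization

Tibshirani et al. (2019) correct covariate shift with a known density ratio. Guan (2023) and Hore and Barber (2025) localize calibration around the test point. Conrad et al. (2026) and Min et al. (2026) give finite-sample analyses of the resulting conditional coverage.

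Our procedure uses smoothed ranks within cells (Vovk et al., 2005) and borrows Guan's idea of recalibrating local ranks at a common level. The exponent $1/(d+3)$ comes from the usual balance of space, time and sampling error. It appears for drifting Lipschitz bandits in Slivkins (2014).

### 2.3. Online adaptation and evaluation criteria

Adaptive conformal inference (Gibbs and Candès, 2021) controls the long-run frequency of coverage for any data sequence. That frequency allows errors of opposite signs to cancel, and uninformative sets can attain it (Bastani et al., 2022). Gui et al. (2026) study the cost of enforcing it on i.i.d. data. We average absolute errors and exclude uninformative sets explicitly.

### 2.4. Simultaneous shifts

The bound of Oancea (2026, Theorem 1) contains a localization bias, a drift term, a sampling term, and errors in the estimated weights. Take bandwidth $h$, memory $W$ and effective sample size $Wh^d$. The first three terms are then of order

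$$
h+\Delta W+(Wh^d)^{-1/2},
$$

whose minimum has order $\Delta^{1/(d+3)}$. We show that this order can be improved exactly when $\delta\ll\Delta^{2/(d+3)}$, and we determine by how much.

To our knowledge, the two intermediate phases and the lower bound $\Delta^{1/(d+3)}$ for marginal coverage are new. Our hardest construction is related to the mixture priors used for functional estimation by Robins et al. (2009), which perturb a design and a regression function together.

## 3. Two-stage calibration under two drifts

At dates $t=0,1,\dots$ we observe a covariate $X_t\in[0,1]^d$ and then a score $S_t\ge0$, such as the scaled absolute error of a fixed forecaster. An interval of radius $q_t$ covers when $S_t\le q_t$. The target level is $p=1-\alpha\in(0,1)$. Write $P_t$ for the law of $X_t$ and $F_t(\cdot\mid x)$ for the conditional distribution function of $S_t$.

**Assumption 1 (Two drifts).** *The pairs $(X_t,S_t)$ are independent, every $F_t(\cdot\mid x)$ is continuous, and for all $s,t,x,x'$,*

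$$
\mathrm{TV}(P_t,P_{t+1})\le\delta,\qquad
\mathrm{TV}\big(F_t(\cdot\mid x),F_s(\cdot\mid x')\big)\le\|x-x'\|_\infty+\Delta|t-s|.
$$

An *environment* is a sequence of laws satisfying Assumption 1. A *procedure* chooses $q_t\in[0,\infty]$ from the history $\mathcal H_t$, the covariate $X_t$ and a fresh uniform variable $V_t$. The history consists of an independent initial seed and all $(X_s,S_s,V_s)$ with $s<t$. Define

$$
\gamma_t=F_t(q_t\mid X_t),\qquad c_t=\mathbb E[\gamma_t\mid\mathcal H_t]=\mathbb P(S_t\le q_t\mid\mathcal H_t).
$$

Thus $c_t$ is marginal over the current observation and conditional on the past, as in the analysis of DRACP. The coverage gap and the local error of a procedure are

$$
\mathrm{Gap}=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|c_t-p|,\qquad
\mathrm{Loc}=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\gamma_t-p|,
$$

with suprema over environments.

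The coin flip that returns $q_t=\infty$ with probability $p$ and $q_t=0$ otherwise has $\mathrm{Gap}=0$ and $\mathrm{Loc}=2\alpha p$. We therefore fix any $\rho\in(0,2\alpha p)$ and study

$$
G(\delta,\Delta)=\inf\{\mathrm{Gap}:\ \mathrm{Loc}\le\rho\}.
$$

Let $G^{\mathrm{orc}}(\delta,\Delta)$ be the same infimum over procedures that are also given the entire sequence $(P_t)$. Constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha,\rho,d$.

Our procedure first ranks each score among earlier scores in a small cube. The cubes are deliberately too small for accurate local estimation, because their independent errors average out in marginal coverage. A cube whose traffic outgrows its calibration sample is temporarily closed. The second stage adjusts a common level to correct the remaining bias.

Fix $\nu\le\rho/100$ with $1/\nu$ an integer. Define

$$
h=\big\lfloor(\nu^2/\Delta)^{1/(d+1)}\big\rfloor^{-1},\qquad
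n=2\Big\lfloor\tfrac12\min\{\nu/\delta,\ (\Delta+\delta h)^{-2/3}\}\Big\rfloor,\qquad
W=n\Big\lceil\frac{h}{n\Delta}\Big\rceil. \tag{1}
$$

We use these values when $\delta\le\Delta^{2/(d+3)}$ and $\Delta$ is small, so that $n\ge2$. Partition $[0,1]^d$ into cubes of side $h$, and partition time into blocks of length $n$. Radii before date $W$ are arbitrary.

> **Algorithm: prediction at date $t$ in the block $[t_0,t_0+n)$.**
>
> 1. The *pool* of a cube $B$ consists of its $N_B$ scores from dates $[t_0-W,t_0)$. Order them as $S_{B,(1)}\le\dots\le S_{B,(N_B)}$, and put $S_{B,(0)}=0$ and $S_{B,(N_B+1)}=\infty$.
> 2. The cube is *open at $t$* if fewer than $(N_B+1)/\nu$ odd dates $s\in[t_0,t)$ have $X_s\in B$. In the remaining steps, a closed cube is treated as having an empty pool.
> 3. For $x\in B$, define the smoothed rank
> $$U_t(x,y,v)=\frac{1+\#\{\text{pool scores of }B\text{ below }y\}-v}{N_B+1}.$$
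> 4. Let $E_t$ be the set of even dates in $[t_0,t)$ and let $j=|E_t|$. Let $\widehat u_t$ be the $\lceil pj\rceil$-th smallest of the values $U_t(X_s,S_s,V_s)$, $s\in E_t$. If $j=0$, put $\widehat u_t=p$.
> 5. For the cube $B$ containing $X_t$, return $q_t=S_{B,(\lfloor(N_B+1)\widehat u_t+V_t\rfloor)}$.

Almost surely, $S_t\le q_t$ if and only if $U_t(X_t,S_t,V_t)\le\widehat u_t$.

## 4. Theoretical properties

We first state the minimax rate and then the value of oracle density ratios. Two propositions describe the roles of fresh randomization and of the current covariate. Throughout, $0\le\delta\le1$ and $0<\Delta\le\Delta_0$, where $\Delta_0>0$ depends only on $\alpha,\rho,d$.

**Theorem 1 (Minimax coverage gap).** *Under Assumption 1, for every fixed $\rho\in(0,2\alpha p)$,*

$$
G(\delta,\Delta)\asymp R(\delta,\Delta):=
\min\Big\{\Delta^{1/3}+\delta^{1/3}\Delta^{1/(3d+3)}+\delta^{1/2},\ \Delta^{1/(d+3)}\Big\}.
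$$

**Theorem 2 (Oracle density ratios).** *Under the same conditions,*

$$
G^{\mathrm{orc}}(\delta,\Delta)\asymp\min\big\{\Delta^{1/3}+\delta^{1/2},\ \Delta^{1/(d+3)}\big\}.
$$

**Table 1.** Rates for $d\ge2$. For $d=1$, both rates equal that of Theorem 2.

| Covariate drift | Unknown covariate laws | Known covariate laws |
|---|---|---|
| $\delta\le\Delta^{d/(d+1)}$ | $\Delta^{1/3}$ | $\Delta^{1/3}$ |
| $\Delta^{d/(d+1)}\le\delta\le\Delta^{2/(d+1)}$ | $\delta^{1/3}\Delta^{1/(3d+3)}$ | $\Delta^{1/3}+\delta^{1/2}$ |
| $\Delta^{2/(d+1)}\le\delta\le\Delta^{2/(d+3)}$ | $\delta^{1/2}$ | $\delta^{1/2}$ |
| $\delta\ge\Delta^{2/(d+3)}$ | $\Delta^{1/(d+3)}$ | $\Delta^{1/(d+3)}$ |

**Remark 1 (The costs do not add).** An environment without conditional drift satisfies Assumption 1 for every $\Delta>0$. Hence $G(\delta,0)=0$, and

$$
G(\delta,0)+G(0,\Delta)\asymp\Delta^{1/3}.
$$

The joint cost $G(\delta,\Delta)$ can be as large as $\Delta^{1/(d+3)}$. Experiments that apply one shift at a time can therefore understate the worst case by a polynomial factor.

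**Remark 2 (The cost of estimating the density ratio).** For $d\le2$, knowledge of the covariate laws never improves the rate. For $d\ge3$, it improves the rate throughout the interior of the second row of Table 1. At $\delta=\Delta^{2/3}$,

$$
G/G^{\mathrm{orc}}\asymp\Delta^{-(d-2)/(9d+9)}.
$$

No choice of classifier, regime model or controller can close this gap while keeping $\mathrm{Loc}\le\rho$.

The criterion averages over $V_t$. One may prefer to condition on all randomization, as Liang et al. (2026) do. The lower bound covers that convention, and the next result shows that the exponents are unchanged.

**Proposition 1 (No fresh randomization).** *Under Assumption 1, there is a procedure whose radius is a function of $\mathcal H_t$ and $X_t$ alone, with $\mathrm{Loc}\le\rho$ and $\mathrm{Gap}\le C\,R(\delta,\Delta)\log(1/\Delta)$.*

For comparison, the familiar cube-root lower bound continues to hold in our model when the current covariate is ignored.

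**Proposition 2 (Radii that ignore the current covariate).** *If $q_t$ is $\mathcal H_t$-measurable for every $t$, then $\mathrm{Gap}\ge c(\delta+\Delta)^{1/3}$.*

**Remark 3.** Proposition 2 covers rolling windows, temporal weights and adaptive conformal inference applied to a fixed score. For $\delta=\Delta^a$ with $0\le a<1$, the rate $R$ is polynomially smaller than $(\delta+\Delta)^{1/3}$.

## 5. Discussion

### 5.1. Where the error comes from

The term $\Delta^{1/3}$ is the ordinary cost of tracking one moving quantile.

The term $\delta^{1/2}$ arises when the covariates move from site to site. Each visit lasts about $1/\delta$ periods, so the local distribution can be learned only to accuracy $\delta^{1/2}$. Slow conditional drift makes that knowledge obsolete before the site is used again. The cube holds only finitely many well-separated sites, which caps this effect at $\Delta^{1/(d+3)}$.

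The mixed term arises when the covariates are spread over so many sites that most observations come from a site not recently seen. A fraction $m$ of the mass sits on sites with a common bias of size $\eta\asymp\Delta^{1/(d+1)}$. The procedure cannot tell which sites these are. Every $n$ periods this mass moves to sites with a newly drawn sign. The coverage error $m\eta$ is hard to detect when $n(m\eta)^2$ is small, and the covariate speed is $\delta\asymp m/n$. Solving these relations gives $m\eta\asymp(\delta\eta)^{1/3}$.

### 5.2. Limitations

The upper bounds assume independence and use $\delta$ and $\Delta$ for tuning. Unlike Han et al. (2024) and Liang et al. (2026), we do not adapt to unknown drift. The criterion is a long-run average and ignores the initial learning period.

The two-stage procedure can return radius $0$ or $\infty$. The constraint on $\mathrm{Loc}$ bounds the expected long-run frequency of these radii by $\rho/\min(\alpha,p)$, and $\rho$ may be any small constant.

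Finally, the covariate laws are restricted only through their speed, and the hard environments are atomic. Imposing bounds on covariate densities could give smaller rates.

## 6. Conclusion

For independent data with a Lipschitz conditional score distribution, we have determined the minimax long-run coverage gap of informative procedures as a function of both drift speeds. The order $\Delta^{1/(d+3)}$ obtained by balancing localization, drift and sampling error is optimal under fast covariate drift. Under slower covariate drift it can be improved to $R(\delta,\Delta)$ and no further. Adaptation to unknown speeds and upper bounds under serial dependence remain open.

## Appendix A. Proofs

We prove the upper bounds first. We then give three tools for the lower bounds and apply them to three families of environments. For functions of a level, $\|\cdot\|$ is the supremum norm and $\mathrm{id}(u)=u$.

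### A.1. Two facts about local ranks

The variables $Z_r=F_r(S_r\mid X_r)$ are independent, uniform, and independent of all covariates. Let $Z_{B,(i)}$ be their order statistics over the pool of $B$, with $Z_{B,(0)}=0$ and $Z_{B,(N_B+1)}=1$.

Suppose that $t$ and all pool dates are within $W$ of $t_0$. Put $\eta=h+\Delta W$, and let $F_B=F_{t_0}(\cdot\mid x_B)$ for a fixed $x_B\in B$. Assumption 1 gives $|F_B(S_r)-Z_r|\le\eta$ on the pool. Sorting does not increase the maximum distance between two vectors. Hence, for $x\in B$ and $0\le i\le N_B+1$,

$$
|F_B(S_{B,(i)})-Z_{B,(i)}|\le\eta,\qquad |F_t(S_{B,(i)}\mid x)-Z_{B,(i)}|\le2\eta. \tag{2}
$$

Define

$$
Q_B(u)=\int_0^1Z_{B,(\lfloor(N_B+1)u+v\rfloor)}\,dv.
$$

This function interpolates linearly between the points $(i/(N_B+1),Z_{B,(i)})$.

**Lemma 1.** *Conditionally on the covariates, for any coefficients $a_B$ determined by them,*

$$
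\mathbb E\Big\|\sum_Ba_B(Q_B-\mathrm{id})\Big\|\le3\Big(\sum_B\frac{a_B^2}{N_B+1}\Big)^{1/2}.
$$

*Proof.* Represent the $N_B+1$ uniform spacings as $w_{B,i}=e_{B,i}/\sum_le_{B,l}$, with independent standard exponentials $e_{B,i}$. The sum is independent of the spacings, so $\mathbb E[e_{B,i}\mid w]=(N_B+1)w_{B,i}$.

Independently, take $T_{B,i}$ uniform on $((i-1)/(N_B+1),\,i/(N_B+1))$. We have $Q_B(u)=\sum_iw_{B,i}\mathbb P(T_{B,i}\le u)$ and $\sum_i(\mathbb P(T_{B,i}\le u)-u)=0$. Therefore

$$
\sum_Ba_B(Q_B(u)-u)
=\mathbb E\Big[\sum_{B,i}\frac{a_B(e_{B,i}-1)}{N_B+1}\big(\mathbf 1\{T_{B,i}\le u\}-u\big)\,\Big|\,w\Big].
$$

Apply Jensen's inequality and condition on the $T_{B,i}$. The indicator terms form partial sums of independent centered variables with total variance $s^2=\sum_Ba_B^2/(N_B+1)$. By Doob's inequality, their expected maximum absolute value is at most $2s$. The terms in $u$ contribute at most $s$. ∎

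### A.2. Upper bounds

**Proof of the upper bound in Theorem 1.**

*Fast covariate drift.* Suppose that $\delta>\Delta^{2/(d+3)}$, so that $R=\Delta^{1/(d+3)}$. Use cubes of side $h=1/\lceil\Delta^{-1/(d+3)}\rceil$ and epochs of length $W=\lceil h/\Delta\rceil$. Let the pool be the $N$ earlier scores in the current cube and epoch, and return its order statistic of index $\lceil(N+1)p\rceil$. By (2) and Lemma 1,

$$
\mathbb E|\gamma_t-p|\le2(h+\Delta W)+4\,\mathbb E(N+1)^{-1/2}.
$$

A cube visited $k$ times in an epoch contributes at most $2\sqrt k$ to $\sum_t(N+1)^{-1/2}$. By Cauchy–Schwarz, the sum over an epoch is at most $2\sqrt{h^{-d}W}$. Thus

$$
\mathrm{Gap}\le\mathrm{Loc}\le C\big(h+\sqrt{\Delta h^{-d-1}}\big)\le C\Delta^{1/(d+3)}.
$$

This is at most $\rho$ for small $\Delta$. The rule is deterministic, so it also proves the upper bounds of Theorem 2 and Proposition 1 in this range.

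From now on, let $\delta\le\Delta^{2/(d+3)}$. The first entry of the minimum defining $R$ is then at most $3R$. Use the algorithm of Section 3. By (1),

$$
\delta n\le\nu,\qquad h^{-d}\le\nu^2W,\qquad \eta=h+\Delta W\le2h+\Delta n.
$$

*Step 1: the level.* Fix $t$ with $j=|E_t|\ge1$. Condition on the pools and on the covariates at odd dates in $[t_0,t)$. This fixes the function $U_t$, and the triples $(X_s,S_s,V_s)$ for $s\in E_t\cup\{t\}$ remain independent.

Let $G_s$ be the conditional distribution function of $U_t(X_s,S_s,V_s)$. It is continuous, and $c_t=G_t(\widehat u_t)$. The empirical distribution function of the $j$ ranks is within $1/j$ of $p$ at $\widehat u_t$. By symmetrization and Doob's inequality, its expected supremum distance from $j^{-1}\sum_{s\in E_t}G_s$ is at most $4/\sqrt j$. Hence

$$
\mathbb E|c_t-p|\le\frac5{\sqrt j}+\frac1j\sum_{s\in E_t}\mathbb E\|G_t-G_s\|. \tag{3}
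$$

*Step 2: the drift of the ranks.* Write $G_s(u)=\int g_s(x,u)\,dP_s(x)$, where $g_s$ conditions further on $X_s=x$. Then $|g_t-g_s|\le\Delta n$.

Put $\xi_B=Q_B-\mathrm{id}$ if $B$ is open at $t$, and $\xi_B=0$ otherwise. By (2), $|g_t(x,u)-u-\xi_B(u)|\le2\eta$ for $x\in B$. Since

$$
G_t-G_s=\int g_t\,d(P_t-P_s)+\int(g_t-g_s)\,dP_s,
$$

we obtain

$$
\|G_t-G_s\|\le\Delta n+4\eta\delta n+\Big\|\sum_BP_t(B)\xi_B\Big\|+\Big\|\sum_BP_s(B)\xi_B\Big\|. \tag{4}
$$

A cube open at $t$ was open at every earlier date of the block. Lemma 1 therefore bounds the expectations of the last two terms by $3\sqrt{v_t}$ and $3\sqrt{v_s}$, where

$$
v_s=\mathbb E\sum_B\frac{P_s(B)^2\,\mathbf 1\{B\text{ open at }s\}}{N_B+1}.
$$

*Step 3: the effect of closing cubes.* All sums over dates in this step are over one block. Given the pools, the expectation of $\sum_{s\text{ odd}}P_s(B)\mathbf 1\{B\text{ open at }s\}$ is the expected number of odd-date arrivals in $B$ while it is open. This is at most $(N_B+1)/\nu$. Also $\sum_B\max_sP_s(B)\le1+2\delta n\le2$. It follows that $\sum_{s\text{ odd}}v_s\le2/\nu$.

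For even $s$, the same cubes are open at $s$ and $s+1$, so $v_s\le2v_{s+1}+8\delta^2$. Thus $\sum_sv_s\le7/\nu$, and

$$
\frac1j\sum_{s\in E_t}\sqrt{v_s}\le\sqrt{\frac7{\nu j}},\qquad
\frac1n\sum_t\sqrt{v_t}\le\sqrt{\frac7{\nu n}}.
$$

Average (3) over the block, using $j=\lceil(t-t_0)/2\rceil$ and bounding the error at $t_0$ by one. This gives

$$
\mathrm{Gap}\le C\big(n^{-1/2}+n(\Delta+\delta h)\big)
\le C\big(\delta^{1/2}+(\Delta+\delta h)^{1/3}\big)\le CR.
$$

*Step 4: the local error.* Because $\widehat u_t$ is $\mathcal H_t$-measurable, $\mathbb E|c_t-\widehat u_t|\le\mathbb E|\gamma_t-\widehat u_t|$. Consequently,

$$
\mathbb E|\gamma_t-p|\le2\,\mathbb E|\gamma_t-\widehat u_t|+\mathbb E|c_t-p|.
$$

If $X_t$ lies in an open cube $B$, then $|\gamma_t-\widehat u_t|\le2\eta+\|Q_B-\mathrm{id}\|+1/(N_B+1)$. By Lemma 1,

$$
\mathbb E\big[|\gamma_t-\widehat u_t|\,\big|\,X_t\in B\big]
\le2\eta+4\,\mathbb E(N_B+1)^{-1/2}+\mathbb P(B\text{ closed at }t).
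$$

Let $\mu_B$ be the expected number of visits to $B$ in the block, and let $\Lambda_B=\mathbb EN_B$. As $N_B$ is a sum of independent indicators,

$$
\mathbb E\frac1{N_B+1}=\int_0^1\mathbb Ez^{N_B}\,dz\le\int_0^1e^{-\Lambda_B(1-z)}\,dz\le\frac1{\Lambda_B}.
$$

Let $\mu'_B\le\Lambda_B$ be the expected count in the preceding block. Cubes with $\mu_B>2\Lambda_B$ receive at most $2\sum_B(\mu_B-\mu'_B)_+\le2\delta n^2\le2\nu n$ expected visits. On these visits we bound $|\gamma_t-\widehat u_t|$ by one.

Every other cube with $\mu_B>0$ is closed with probability at most $\nu\mu_B/\Lambda_B\le2\nu$, by Markov's inequality. It also satisfies $\mathbb E(N_B+1)^{-1/2}\le\sqrt3(\Lambda_B+\mu_B)^{-1/2}$.

Consider $W/n$ consecutive blocks. In each, $\Lambda_B+\mu_B$ is at least the running total of $\mu_B$ over these blocks. Use $\sum_ia_i(a_1+\dots+a_i)^{-1/2}\le2(\sum_ia_i)^{1/2}$ and then Cauchy–Schwarz over cubes. The sum of $\mu_B\,\mathbb E(N_B+1)^{-1/2}$ over these blocks and cubes is at most $2\sqrt{3h^{-d}W}\le4\nu W$. Altogether,

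$$
\mathrm{Loc}\le40\nu+4\eta+\mathrm{Gap}.
$$

The last two terms tend to zero with $\Delta$, uniformly over $\delta\le\Delta^{2/(d+3)}$. So $\mathrm{Loc}\le\rho$ for $\Delta\le\Delta_0$. ∎

**Proof of the upper bound in Theorem 2.** In (1), replace $\Delta+\delta h$ by $\Delta$. Let $P_\wedge$ be the largest measure that lies below every $P_s$ in the block. Its mass is at least $1-\delta n\ge1-\nu$.

Split $V_s$ into two independent uniform variables. Use one for the rank. Use the other to mark date $s$ with probability $1-(dP_\wedge/dP_s)(X_s)$. Treat the pool of a marked observation as empty, both when issuing its radius and when computing its rank. Then

$$
G_s(u)=u+\int\big(g_s(x,u)-u\big)\,dP_\wedge(x),
$$

so $\|G_t-G_s\|\le\Delta n$. Equation (3) gives $\mathrm{Gap}\le C(n^{-1/2}+\Delta n)\le C(\delta^{1/2}+\Delta^{1/3})$. Marking adds at most $2\nu$ to the bound in Step 4. ∎

**Proof of Proposition 1.** Keep the parameters (1) and make three changes.

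1. Never close a cube. Instead, add the odd dates in $[t_0,t)$ to the pools, and write $N_{t,B}$ for their sizes.
2. Replace $V_s$ by $V_B$ whenever $X_s\in B$, where the $V_B$ are independent uniform variables stored in the seed.
3. Order observations lexicographically by the pair (rank, score). Cover exactly those scores whose pair is at most the $\lceil pj\rceil$-th smallest pair in $E_t$. When $j=0$, use the pair $(p,\infty)$.

The covered scores are still those below a radius. The pairs have atomless laws and their lower sets are nested. Hence (3) holds with $G_s$ indexed by pairs, after conditioning on the seed and the enlarged pools.

Put $J_B(u)=\lfloor(N_{t,B}+1)u+V_B\rfloor$. For a threshold pair with first coordinate $u$, the radius $q_B$ in $B$ lies between $S_{B,(J_B(u-))}$ and $S_{B,(J_B(u))}$. Let $\zeta_B$ be the point of $[Z_{B,(J_B(u-))},Z_{B,(J_B(u))}]$ nearest to $F_B(q_B)$. By (2), $|F_t(q_B\mid x)-\zeta_B|\le2\eta$ throughout $B$. Thus (4) holds with its last two terms replaced by $\|\Psi_t-\mathrm{id}\|$ and $\|\Psi_s-\mathrm{id}\|$, where

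$$
\Psi_s(u)=\sum_BP_s(B)Z_{B,(J_B(u))}.
$$

Given the covariates, the variables $Z_{B,(J_B(u))}$ are independent with mean $u$. By the Dvoretzky–Kiefer–Wolfowitz inequality, they are sub-Gaussian with variance proxy $C/(N_{t,B}+1)$. The function $\Psi_s$ is nondecreasing. Taking a maximum over a grid of mesh $1/n$ gives

$$
\mathbb E\|\Psi_s-\mathrm{id}\|\le\frac1n+C\sqrt{v'_s\log n},\qquad
v'_s=\mathbb E\sum_B\frac{P_s(B)^2}{N_{s,B}+1},
$$

where we used $N_{t,B}\ge N_{s,B}$.

Each odd-date arrival increases its pool by one, so $\mathbb E\sum_{s\text{ odd}}P_s(B)/(N_{s,B}+1)\le1+\log n$. Step 3 now yields $\sum_sv'_s\le C\log n$, and therefore

$$
\mathrm{Gap}\le C\big(n^{-1/2}\log n+n(\Delta+\delta h)\big)\le CR\log(1/\Delta).
$$

Step 4 applies with $\widehat u_t$ the first coordinate of the selected pair. No cube is closed and the pools are no smaller than before, so $\mathrm{Loc}\le\rho$ for small $\Delta$. ∎

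### A.3. Tools for the lower bounds

All scores will lie in $[0,1]$, so we may assume $q_t\in[0,1]$. For $|\theta|\le1/2$, define

$$
b(y)=\min\{\alpha y,\ p(1-y)\},\qquad F^\theta(y)=y+\theta b(y).
$$

The density of $F^\theta$ is $1+\theta\psi$, where $\psi=b'$. We use the following elementary facts:

$$
0\le b\le\tfrac14,\quad |\psi|\le1,\quad\int\psi=0,\quad\int\psi^2\le\tfrac14,\quad\int|\psi|\le\tfrac12,\quad
\mathrm{TV}(F^\theta,F^{\theta'})\le\tfrac14|\theta-\theta'|.
$$

Our environments have $F_t(\cdot\mid x)=F^{\theta_t(x)}$. Let $\bar q_t(x)$ and $\bar b_t(x)$ be the averages of $q_t$ and $b(q_t)$ over $V_t$ when $X_t=x$. Both are determined by $\mathcal H_t$, and

$$
c_t=\int\big(\bar q_t+\theta_t\bar b_t\big)\,dP_t. \tag{5}
$$

We draw the environment from a prior before any data are generated. Expectations below include this draw. By the reverse Fatou lemma, the upper limits of the prior-averaged errors are at most $\mathrm{Gap}$ and $\mathrm{Loc}$.

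Put $\kappa=(2\alpha p-\rho)/6\in(0,1/12)$. Since $R\le1$, it suffices to consider procedures with $\mathrm{Gap}\le3\kappa$.

**Lemma 2 (Informative radii).** *If $\mathrm{Loc}\le\rho$ and $\mathrm{Gap}\le3\kappa$, then $\liminf_TT^{-1}\sum_{t<T}\mathbb E\,b(q_t)\ge\kappa$.*

*Proof.* For $y\in[0,1]$,

$$
|y-p|=2\alpha p+(\alpha-p)(y-p)-2b(y).
$$

Taking $y=\gamma_t$ gives $2\,\mathbb Eb(\gamma_t)\ge2\alpha p-\mathbb E|c_t-p|-\mathbb E|\gamma_t-p|$. The time average of the right side has lower limit at least $3\kappa$. Finally, $|\gamma_t-q_t|\le b(q_t)/2$ and $b$ is 1-Lipschitz, so $b(\gamma_t)\le\frac32b(q_t)$. ∎

**Lemma 3 (An unknown sign).** *Let $\sigma$ be a uniform sign independent of a $\sigma$-field $\mathcal K$, and let $\mathcal G$ be generated by $\mathcal K$ and some data. Suppose that, given $\mathcal K$, the laws of the data under $\sigma=\pm1$ both have Kullback–Leibler divergence at most $I$ from a common law. If $Y_0,Y_1$ are $\mathcal G$-measurable and $0\le Y_1\le\bar y$ for a constant $\bar y$, then*

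$$
\mathbb E|Y_0+\sigma Y_1|\ge\mathbb EY_1-\bar y\sqrt{2\,\mathbb EI}.
$$

*Proof.* Since $|Y_0+Y_1|+|Y_0-Y_1|\ge2Y_1$, the conditional expectation of $|Y_0+\sigma Y_1|$ given $\mathcal G$ is at least $Y_1(1-|\mathbb E[\sigma\mid\mathcal G]|)$. Moreover, $\mathbb E|\mathbb E[\sigma\mid\mathcal G]|$ is the expected total variation distance between the two laws. The triangle, Pinsker and Jensen inequalities bound it by $\sqrt{2\,\mathbb EI}$. ∎

For an integer $n\ge1$, let $\phi_k^n(t)=(1-|t-kn|/n)_+$. At each date these weights sum to one over $k$, and at most two are positive. Each is positive at fewer than $2n$ dates and has $\sum_t\phi^n_k(t)\le n$. A mixture of fixed laws with these weights moves by at most $1/n$ per date in total variation.

Given $W$, call the dates with $\phi_e^W(t)>0$ *episode $e$*.

**Lemma 4 (Reusing sites).** *Suppose that $\eta\le1/2$ and*

$$
M\big(3+\eta/(\Delta W)\big)\le\eta^{-d}. \tag{6}
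$$

*Then each episode can be assigned $M$ fixed sites in $[0,1]^d$, disjoint for overlapping episodes, with the following property. For any prescribed values in $[-\eta,\eta]$ at the sites of each episode, there is a field $\theta_t(x)$ that takes these values throughout that episode and satisfies the second inequality of Assumption 1.*

*Proof.* A grid of spacing $\eta$ has at least $\eta^{-d}$ points. By (6), it contains $r=2+\lceil\eta/(\Delta W)\rceil$ disjoint sets of $M$ points. Assign set $e\bmod r$ to episode $e$.

Successive uses of a set are separated by at least $(r-2)W\ge\eta/\Delta$ steps. Interpolate its values linearly between uses, and keep them constant before the first use. They change by at most $2\Delta$ per date. At each date they are 2-Lipschitz on the chosen grid points.

Extend them by $\min_z\{\theta_t(z)+2\|x-z\|_\infty\}$, with the minimum over the chosen points, and clip to $[-\eta,\eta]$. Both bounds are preserved. The total variation bound for $F^\theta$ completes the proof. ∎

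### A.4. Lower bounds

**Proof of the lower bounds in Theorems 1 and 2.** All signs below are independent and uniform.

*Construction I: conditional drift.* Put $n=\lceil\Delta^{-2/3}\rceil$ and $\eta=\kappa/\sqrt n$. Let $X_t$ be constant, and let

$$
\theta_t=\eta\sum_k\phi_k^n(t)\sigma_k.
$$

The conditional drift is at most $\eta/n\le\Delta$.

Fix $t$ and $k$ with $\phi_k^n(t)>0$. Let $\mathcal K$ contain the other signs, the past covariates and the past randomization. Fewer than $2n$ past scores depend on $\sigma_k$. Making those scores uniform gives a common law with $I\le2n\eta^2/4=\kappa^2/2$.

By (5), Lemma 3 applies to $c_t-p$ with $Y_1=\eta\phi_k^n(t)\bar b_t$ and $\bar y=\eta\phi_k^n(t)/4$. Summing over the at most two values of $k$ gives

$$
2\,\mathbb E|c_t-p|\ge\eta\big(\mathbb E\,b(q_t)-\kappa/4\big). \tag{7}
$$

Lemma 2 yields $\mathrm{Gap}\ge3\kappa\eta/8\ge c\Delta^{1/3}$.

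*Construction II: moving between sites.* Let $\delta>0$, and put

$$
n=W=\big\lceil\max\{\delta^{-1},\Delta^{-2/(d+3)}\}\big\rceil,\qquad\eta=\kappa/\sqrt n,\qquad M=1.
$$

Condition (6) holds because $3\eta^d\le1/4$ and $\eta^{d+1}/(\Delta n)\le\kappa^2$. Give the site $x_e$ of episode $e$ the value $\eta\sigma_e$ and the mass $\phi_e^n(t)$. The covariate drift is at most $1/n\le\delta$.

Again, fewer than $2n$ scores depend on $\sigma_e$. Apply Lemma 3 with $Y_1=\eta\phi_e^n(t)\bar b_t(x_e)$ and sum over $e$ to obtain (7). Hence

$$
\mathrm{Gap}\ge c\min\{\delta^{1/2},\Delta^{1/(d+3)}\}.
$$

In both constructions the sequence $(P_t)$ is not random, so revealing it changes nothing. This proves the lower bound in Theorem 2.

*Construction III: a hidden subpopulation.* Put $h=\Delta^{1/(d+1)}$ and suppose that $h^d\le\delta\le h^2$. Set $\varepsilon=(\delta h)^{1/3}\le h$. We show that $\mathrm{Gap}\ge c\varepsilon$. Define

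$$
L=\lceil10/\kappa\rceil,\qquad K=L\lceil h/\varepsilon\rceil,\qquad n=\lceil2\varepsilon^{-2}\rceil,
$$

$$
W=Kn,\qquad N=Ln,\qquad m=\frac1{K+1},\qquad\eta=\frac h{76L^2}.
$$

Arrange the sites of episode $e$ in $N$ columns of $3K+1$ sites. In each column, assign one site to each label $k\in\{(e-1)K,\dots,(e+1)K\}$, and call the remaining $K$ sites *background*. The assignments are uniformly random and independent across columns and episodes. Background sites have value $0$. Sites with label $k$ have value $\eta\sigma_{e,k}$.

Let $P_t^e$ give mass $m/N$ to each background site and mass $\phi_k^n(t)m/N$ to each site with label $k$. Put

$$
P_t=\sum_e\phi_e^W(t)P_t^e.
$$

The covariate drift is at most $1/W+m/n\le2/(Kn)\le\varepsilon^3/h=\delta$.

To check (6), note that $M=N(3K+1)\le4LW$, that $W\le6L/\delta\le6Lh^{-d}$, and that $\eta/\Delta\le h^{-d}$. Thus

$$
M\big(3+\eta/(\Delta W)\big)\le4L(18L+1)h^{-d}\le76L^2h^{-d}\le\eta^{-d}.
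$$

Every draw is therefore an environment.

*Step 1: side information.* Fix $t$ and a pair $(e,k)$ with $\omega=\phi_e^W(t)\phi_k^n(t)>0$. Write $\sigma=\sigma_{e,k}$. In column $i$ of episode $e$, let $a_i$ be the site with label $k$. Call $a_i$ and the $K$ background sites *free*. A *visit* means an observation during episode $e$ and before $t$. Let $n_x$ be the number of visits to $x$.

Let $\mathcal K$ reveal the past covariates and randomization, all signs except $\sigma$, and the positions of all labels except $(e,k)$. It determines the free sets and is independent of $\sigma$. By Bayes' rule, the $a_i$ are independent given $\mathcal K$, with probabilities

$$
\pi_x\ \propto\prod_{s\text{ a visit to }x}\phi_k^n(s)
$$

on the free sites of each column. An unvisited site has weight one, and a visited site has weight at most one.

In every environment, the expected number of visits to a column is at most $W/N=K/L$. The expected number of visits to $a_i$ is at most $mn/N=m/L$.

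*Step 2: the sign remains hidden.* Given $\mathcal K$ and $\sigma$, the scores at free sites are independent across columns. Those in column $i$ have joint density

$$
\ell_i=\sum_x\pi_xf_x,\qquad f_x=\prod_{s\text{ a visit to }x}\big(1+\sigma\eta\psi(S_s)\big).
$$

All other past scores are independent of these, with laws determined by $\mathcal K$.

Take as the common law the one that makes the free-site scores independent and uniform. Under it, the $f_x$ are independent with mean one. Their variances are at most

$$
(1+\eta^2/4)^{n_x}-1\le(\eta^2/4)(2^{n_x}-1).
$$

Bound the divergence in each column by the $\chi^2$ divergence, and recall that $\pi$ is the conditional law of $a_i$. This gives

$$
\mathbb EI\le\frac{\eta^2}4\sum_i\mathbb E\sum_x\pi_x^2(2^{n_x}-1)
=\frac{\eta^2}4\sum_i\mathbb E\big[\pi_{a_i}(2^{n_{a_i}}-1)\big].
$$

If $D$ background sites of column $i$ are unvisited, then $\pi_{a_i}\le1/(1+D)$. Condition on the environment and on the dates of the visits to $a_i$. The site $a_i$ has mass at most $1/2$ at each date. So the number of background visits is still a sum of independent indicators, with mean at most $2K/L\le K/4$. By Chebyshev's inequality, it exceeds $K/2$ with probability at most $4/K$. The conditional expectation of $\pi_{a_i}$ is therefore at most $6/K$.

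Also $\mathbb E(2^{n_{a_i}}-1)\le e^{m/L}-1\le2m/L$. Hence

$$
\mathbb EI\le\frac{3n\eta^2}{K^2}\le\frac{9\eta^2}{L^2h^2},\qquad\text{so}\qquad\sqrt{2\,\mathbb EI}\le\frac1L. \tag{8}
$$

*Step 3: averaging over the hidden sites.* Let $\mathcal G$ be generated by $\mathcal K$ and the past scores. Put $u=\phi_e^W(t)m/N$ and $\phi=\phi_k^n(t)$. By (5),

$$
c_t=c^0+u\sum_i\big[(\phi-1)\bar q_t(a_i)+\phi\sigma\eta\,\bar b_t(a_i)\big].
$$

Here $c^0$ is obtained by treating every free site as background, so it is $\mathcal G$-measurable. Each bracket has absolute value at most one.

Given $\mathcal G$ and $\sigma$, the law of $a_i$ is $\pi_x^\sigma=\pi_xf_x/\ell_i$. Subadditivity of total variation over products gives $\int|f_x-1|\le n_x\eta/2$. Therefore

$$
\mathbb E\sum_x|\pi_x^\sigma-\pi_x|
=\mathbb E\sum_x\pi_x\int|f_x-\ell_i|
\le2\,\mathbb E\sum_x\pi_x\int|f_x-1|
\le\eta\,\mathbb En_{a_i}\le\frac\eta L.
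$$

Apply Jensen's inequality given $(\mathcal G,\sigma)$, and then replace $\pi^\sigma$ by $\pi$. Since $uN\le m$,

$$
\mathbb E|c_t-p|\ge\mathbb E|Y_0+\sigma Y_1|-\frac{m\eta}L,\qquad
Y_1=\frac{\omega m\eta}N\sum_i\sum_x\pi_x\bar b_t(x). \tag{9}
$$

Both $Y_0$ and $Y_1$ are $\mathcal G$-measurable, and $0\le Y_1\le\omega m\eta/4$.

*Step 4: the hidden sites receive informative radii.* Every unvisited free site has $\pi_x\ge1/(K+1)$. The expected fraction of free sites that have been visited is at most $1/L$. The uniform law on all free sites is within $m\le1/L$ of $P_t^e$ in total variation. Since $0\le\bar b_t\le1/4$,

$$
\mathbb EY_1\ge\omega m\eta\Big(\beta_e-\frac1{2L}\Big),\qquad\beta_e=\mathbb E\int\bar b_t\,dP_t^e.
$$

Combining this with (8), (9) and Lemma 3 gives

$$
\mathbb E|c_t-p|\ge m\eta\Big[\omega\Big(\beta_e-\frac1L\Big)-\frac1L\Big].
$$

At most four pairs $(e,k)$ have $\omega>0$. Over these pairs, $\sum\omega=1$ and $\sum\omega\beta_e=\mathbb E\,b(q_t)$. Thus

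$$
4\,\mathbb E|c_t-p|\ge m\eta\big(\mathbb E\,b(q_t)-5/L\big).
$$

Lemma 2 gives $\mathrm{Gap}\ge\kappa m\eta/8$. Since $m\ge\varepsilon/(4Lh)$, this is at least $c\varepsilon$.

*Combining the constructions.* If $\delta<h^d$, then $(\delta h)^{1/3}\le\Delta^{1/3}$. If $\delta>h^2$, then $(\delta h)^{1/3}\le\delta^{1/2}$. In either case, Constructions I and II already give $\mathrm{Gap}\ge cR$. In the remaining case, Construction III supplies the mixed term. This completes the proof of Theorem 1. ∎

**Proof of Proposition 2.** If $q_t$ is $\mathcal H_t$-measurable, (5) becomes $c_t=q_t+\bar\theta_tb(q_t)$, where $\bar\theta_t=\int\theta_t\,dP_t$. We may assume that $\mathrm{Gap}\le\min\{\rho,3\kappa\}$. The proof of Lemma 2 then applies with $c_t$ in place of $\gamma_t$, and Construction I gives $\mathrm{Gap}\ge c\Delta^{1/3}$.

For $\delta>0$, take the fixed field $\theta(x)=x_1-1/2$. Put $n=\lceil\delta^{-2/3}\rceil$ and $\eta=\kappa/(4\sqrt n)$. Give the corners $(1,\dots,1)$ and $(0,\dots,0)$ the masses

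$$
\tfrac12\pm\eta\sum_k\phi_k^n(t)\sigma_k.
$$

The covariate drift is at most $2\eta/n\le\delta$, and $\bar\theta_t=\eta\sum_k\phi_k^n(t)\sigma_k$.

Reveal all signs except $\sigma_k$. Fewer than $2n$ observations depend on $\sigma_k$, and each has divergence at most $4\eta^2$ from the law with equal masses. Thus $I\le\kappa^2/2$, and Lemma 3 gives (7). Hence $\mathrm{Gap}\ge c\delta^{1/3}$. ∎

## References

Barber, R.F., Candès, E.J., Ramdas, A., Tibshirani, R.J., 2023. Conformal prediction beyond exchangeability. *Annals of Statistics* 51.

Barve, R.D., Long, P.M., 1997. On the complexity of learning from drifting distributions. *Information and Computation* 138.

Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R., Roth, A., 2022. Practical adversarial multivalid conformal prediction. *NeurIPS*.

Besbes, O., Gur, Y., Zeevi, A., 2015. Non-stationary stochastic optimization. *Operations Research* 63.

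Conrad, A., Isaev, R., Belomestny, D., Moulines, E., Samsonov, S., 2026. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

Gibbs, I., Candès, E.J., 2021. Adaptive conformal inference under distribution shift. *NeurIPS*.

Guan, L., 2023. Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110.

Gui, Y., Barber, R.F., Ma, C., 2026. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Han, E., Huang, C., Wang, K., 2024. Distribution-free predictive inference under unknown temporal drift. arXiv:2406.06516.

Hore, R., Barber, R.F., 2025. Conformal prediction with local weights: randomization enables robust guarantees. *Journal of the Royal Statistical Society B* 87.

Liang, J., Ren, Z., Chen, Y., 2026. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

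Min, Y., Peng, L., Zou, C., 2026. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

Oancea, B., 2026. Dynamic regime-aware conformal calibration for reliable economic forecast intervals under multiple distribution shifts. arXiv:2608.17079.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Slivkins, A., 2014. Contextual bandits with similarity information. *Journal of Machine Learning Research* 15.

Tibshirani, R.J., Barber, R.F., Candès, E.J., Ramdas, A., 2019. Conformal prediction under covariate shift. *NeurIPS*.

Vovk, V., Gammerman, A., Shafer, G., 2005. *Algorithmic Learning in a Random World*. Springer.
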